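\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin = 3 cm]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}

\title{Bayesian Selective Inference: The Price of a Joint Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether one posterior distribution can give valid inference after selection for all the linear functions of a $d$-dimensional normal mean. For each function taken separately there are exact intervals whose typical length is bounded, whatever the dimension, when selection is not rare. First, we show that no posterior can match them, even if the prior is improper and depends on the data. Over convex selection rules, the shortest length that a calibrated posterior can guarantee is of exact order $d^{1/4}/(\log d)^{1/2}$. We also find the exact order when some data are held out, and when calibration is waived at parameters with small selection probability. Second, we show that non-convex rules can force a length of order $d^{1/2}/\log d$, which is nearly that of Scheff\'e's intervals. Under the same rules, every prior that does not depend on the data has worst-case coverage at most $1/2+o(1)$, at any fixed nominal level.
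\end{abstract}

\section{Introduction}

When the data decide which question is asked, the usual error assessments attached to the answer cannot be trusted. The conditional approach repairs them by working with the distribution of the data given selection \citep{fithian, lee}. One attraction of doing this in a Bayesian way is economy: a single posterior is computed for the full parameter, and intervals for any function of it follow by marginalisation. In this work we determine what this economy costs when the intervals must be valid under repeated sampling.

We use the following model. Two batches of sizes $n_1$ and $n_2$ are drawn from a $d$-variate normal distribution with known covariance. After a linear transformation, their means are independent vectors
\[
Y \sim N(\theta, I_d), \qquad \tilde Y \sim N(\theta, R^2 I_d), \qquad R = (n_1/n_2)^{1/2},
\]
with $\theta\in\RR^d$ unknown. The value $R=\infty$ means that there is no second batch. Selection looks only at the first batch: given the data, the selection event $S$ occurs with probability $p(Y)$, for a known function $p\colon \RR^d\to[0,1]$ which is not zero almost everywhere. We write $\varphi(\theta)=\PP_\theta(S)$. After selection, intervals are wanted for the parameters $a^T\theta$, where $a$ is a unit vector. We call these parameters contrasts.

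For example, the event that the first of $d$ treatments has the largest sample mean is a convex polyhedron, and after observing it we may want intervals for individual effects, differences and averages. In regression, the event that the lasso chooses a given model with given signs is also a convex polyhedron \citep{lee}, and the contrasts include coefficients and fitted values. In both cases $p$ is log-concave. It remains so if the rule is applied after adding noise with a log-concave density, as proposed by \cite{tian}.

Bayesian methods for these problems combine a prior with the selective likelihood \citep{yekutieli, panigrahi}. \cite{ry20} showed that the uniform prior is then poorly calibrated, and that for a scalar mean exact calibration is restored by a prior which depends on the selection rule and on the data. They extended the construction heuristically to models with nuisance parameters, and left the theory open. Later they showed that regular selection models of fixed dimension are locally equivalent to normal ones, and that a fixed prior then behaves like the uniform prior \citep{ry23}. This leaves open whether some better prior, chosen with full knowledge of the selection rule and of the data, delivers in several dimensions what it does in one.

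We show that none does, and we find the exact order of the loss. Section \ref{SEC: calibration} sets out the calibration requirement, the frequentist benchmark and the related literature. Section \ref{SEC: main} contains the main theorem, which gives matching upper and lower bounds for log-concave selection, followed by the results for non-convex rules and for priors that do not depend on the data. The proofs are in the Appendix.

\section{Calibration and selection} \label{SEC: calibration}

If the prior may depend on the data, then any density on $\RR^d$ is a selective posterior: the prior is that density divided by the selective likelihood. We therefore use the word \textit{posterior} for an arbitrary probability distribution $\Pi$ on $\RR^d$ which depends measurably on $(Y,\tilde Y)$, and possibly on independent random numbers. It may depend on $p$, $d$ and $R$ in any way. The definition covers proper and improper priors, empirical Bayes methods, fiducial and bootstrap distributions, and numerical approximations to any of these.

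The equal-tailed $(1-\alpha)$-credible interval for $a^T\theta$ is
\[
I_\alpha(a)=\left\{\psi\colon \Pi\{x\colon a^Tx\le\psi\}\ge\alpha/2,\ \ \Pi\{x\colon a^Tx\ge\psi\}\ge\alpha/2\right\},
\]
and $|I_\alpha(a)|$ is its length. For $\varepsilon\in[0,1/2]$, we say that $\Pi$ is \textit{$\varepsilon$-calibrated} if
\begin{equation}\label{EQ: calibrated}
\PP_\theta\{a^T\theta\in I_\alpha(a)\mid S\}\ge 1-\alpha
\end{equation}
for all $\alpha\in(0,1/2]$, all unit vectors $a$, and all $\theta$ with $\varphi(\theta)\ge\varepsilon$. The choice $\varepsilon=0$ is the usual selective guarantee. A positive $\varepsilon$ excuses the posterior at parameters under which selection would be very surprising.

Condition \eqref{EQ: calibrated} is much weaker than probability matching, since it allows over-coverage. It also concerns one contrast at a time: no simultaneous coverage is required. Without selection, the posterior $N(Y,I_d)$ satisfies it with equality in every dimension.

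\subsection{One contrast and many}

For a single contrast, selection has a cost which does not depend on $d$. Let $Y_\perp=Y-aa^TY$. Given $Y_\perp$ and $S$, the law of $a^TY$ depends only on $\psi=a^T\theta$. Let $H(\psi)$ be the probability under this law of exceeding the observed value, and let
\[
J_\alpha(a)=\{\psi\colon \alpha/2\le H(\psi)\le 1-\alpha/2\}.
\]
This is the standard conditional interval. It is also the credible interval given by the matching prior of \cite{ry20} in the conditional model.

\begin{proposition}\label{PROP: one}
For every selection function, every $\theta$ and $a$, and all $\alpha,\eta\in(0,1)$, the interval $J_\alpha(a)$ has coverage $1-\alpha$ given $S$, and
\[
\PP_\theta\left\{|J_\alpha(a)|\le \frac{2}{\eta^2\varphi(\theta)}\log\frac{4}{\alpha\eta}\ \Big\vert\ S\right\}\ge 1-3\eta .
\]
\end{proposition}

The proof is in Appendix \ref{APP: one}. Thus, where $\varphi(\theta)\ge1/2$, each contrast has an exact interval whose median length is bounded by a function of $\alpha$ alone. Our question is whether intervals of comparable length can be the margins of one distribution.

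Several known results are related to this question. A distribution whose linear margins are all exactly calibrated is a confidence distribution in the linear sense of \cite{singh}. In regular models of fixed dimension, every smooth positive prior produces one asymptotically, and the conflict between different parameters of interest appears only at higher order \citep{datta}. Serious failures of marginalisation, such as the example of \cite{stein}, involve non-linear parameters. The false confidence theorem of \cite{balch} applies, like our results, to general data-dependent distributions, but does not identify the hypotheses affected; \cite{martin} traces the problem to non-linearity, linear hypotheses being safe in the normal location model. Within selective inference, lower bounds on interval length have been obtained by \cite{kivaranovic}, \cite{hoff} and \cite{ota}. These measure the cost of conditional coverage itself, and bear on the frequentist intervals. We know of no earlier result that separates, for linear parameters, the lengths attainable by posteriors from those attainable by confidence intervals.

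\section{Calibrated posteriors for selective inference} \label{SEC: main}

For $d\ge2$, $R\in[2,\infty]$ and $\varepsilon\in[0,1/2]$, define
\begin{equation}\label{EQ: Lambda}
\Lambda=\min\left\{\frac{d^{1/4}}{(\log d)^{1/2}},\ \frac{R}{(\log R)^{1/2}},\ \left(\log\frac1\varepsilon\right)^{1/2}\right\},
\end{equation}
where the second term is infinite if $R=\infty$ and the third is infinite if $\varepsilon=0$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\begin{theorem}\label{THM: main}
(i) For every log-concave selection function there is an $\varepsilon$-calibrated posterior such that, for all $\theta$, all unit vectors $a$, all $\alpha\in(0,1/2]$ and all $x>0$,
\begin{equation}\label{EQ: upper}
\PP_\theta\{|I_\alpha(a)|>x\Lambda\log(1/\alpha)\mid S\}\le \frac{C}{x\,\varphi(\theta)} .
\end{equation}

(ii) Let $0<2\alpha<\alpha_0<1$ and $0<\delta<1/2$. There is $c=c(\alpha,\alpha_0,\delta)>0$ such that, whenever $\Lambda\ge1/c$, there is a convex polyhedron $K\subseteq\RR^d$ for which the event $S=\{Y\in K\}$ has the following property. If a posterior satisfies, for some $\beta$,
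\begin{equation}\label{EQ: cover}
\PP_\theta\{a^T\theta\in I_{\alpha_0}(a)\mid S\}\ge\beta\quad\text{for all unit $a$ and all $\theta$ with $\varphi(\theta)\ge\varepsilon$,}
\end{equation}
then there exist $\theta$ and $a$ such that
\begin{equation}\label{EQ: lower}
\varphi(\theta)\ge1-\delta,\qquad \PP_\theta\{|I_\alpha(a)|\ge c\Lambda\mid S\}\ge\beta-\delta .
\end{equation}
\end{theorem}

The two parts are proved in Appendices \ref{APP: upper} and \ref{APP: lower}. Taking $\alpha=0.05$, $\alpha_0=0.2$ and $\beta=0.8$, they show that for all large $\Lambda$,
\[
\sup_{p\ \text{log-concave}}\ \ \inf_{\Pi\ \varepsilon\text{-calibrated}}\ \ \sup_{\varphi(\theta)\ge1/2,\ |a|=1}\ \mathrm{median}_\theta\{|I_{0.05}(a)|\mid S\}\ \asymp\ \Lambda ,
\]
with absolute constants. By Proposition \ref{PROP: one}, the same quantity is bounded if the intervals need not come from a posterior.

Each term of \eqref{EQ: Lambda} has its own interpretation. The first says that the relative loss grows as a power of the dimension. The second concerns data splitting. The posterior $N(\tilde Y,R^2I_d)$, which discards the first batch, is always calibrated, and its intervals have length of order $R$. A main argument for the conditional approach is that it improves on this \citep{fithian}, and here it does so by a factor of order $R$. For $d\ge R^4$, a calibrated posterior can only guarantee a factor of order $(\log R)^{1/2}$. The third term is the length obtained by using unadjusted intervals at level $1-\alpha\varepsilon$. When it is the smallest of the three, no posterior has a better worst-case order than this crude correction.

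Note that the long intervals in \eqref{EQ: lower} occur at a parameter where selection is almost certain. There, even the unadjusted interval has conditional coverage within $\delta$ of its nominal level.

\subsection{Posteriors that attain the bound}

The posteriors in part (i) are multivariate Laplace distributions. Specifically, $\Pi$ is the law of
\begin{equation}\label{EQ: Laplace}
\hat\theta+5(2\mathcal E)^{1/2}\,\Sigma^{1/2}Z,
\end{equation}
where $\mathcal E$ is standard exponential, $Z\sim N(0,I_d)$ is independent of $\mathcal E$, and $\hat\theta$ and $\Sigma$ are functions of the data. Writing $\sigma_a=(a^T\Sigma a)^{1/2}$, the interval $I_\alpha(a)$ is $a^T\hat\theta\pm5\sigma_a\log(1/\alpha)$.

For the first term of \eqref{EQ: Lambda} we take $\hat\theta=Y$, and choose $\Sigma$ so that $p$ stays above $p(Y)/e$ on the ellipsoid $\{Y+u\colon u^T\Sigma u\le1\}$. A ball in place of the ellipsoid gives length $d^{1/4}$, by the bound of \cite{ball} on the Gaussian surface area of convex sets. Treating a few directions separately gains the logarithm. For the second term, $\hat\theta$ is the usual unbiased estimator in the randomised selection model \citep{tian}, and $\Sigma$ is built from the Hessian of the logarithm of the selection function of the pooled mean.

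\subsection{Why no posterior does better}

The selection rule in part (ii) requires that none of a large number of linear test statistics $g_j^TY$ exceeds a threshold $t$. The unit vectors $g_j$ are drawn at random, as in the example by which \cite{nazarov} showed that Ball's bound is sharp, but we use the larger threshold $t=d^{1/4}(\log d)^{1/2}$. Let $B$ be a small multiple of $d^{1/4}/(\log d)^{1/2}$.

At the parameters we consider, a typical observation passes all the tests, but it passes many of them by a margin of only about $1/B$. For each of those tests, the data cannot exclude that $g_j^T\theta$ exceeds $t$ by an amount of order $B$, and that $Y$ was held back by selection. Valid intervals for certain contrasts correlated with $g_j$ must therefore have length of order $B$. This costs the frequentist very little: the contrasts concerned change with the data, and any fixed contrast is rarely among them. However, they point evenly in all directions. A probability distribution which has spread $B$ along such a family of directions must have spread of order $B$ along most directions of the sphere.

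It is this last step that uses the additivity of $\Pi$. Merely asking the intervals to be projections of one convex region has no such cost, as we note in Appendix \ref{APP: dimension}.

\subsection{Non-convex selection}

Convexity limits how much of the boundary of the selection region can lie near a typical observation. Without it, the loss is larger.

\begin{theorem}\label{THM: nonconvex}
Let $R=\infty$. If $K$ may be any closed set, then Theorem \ref{THM: main}(ii) holds with $\Lambda$ replaced by
\[
\Lambda_*=\min\left\{\frac{d^{1/2}}{\log d},\ \left(\log\frac1\varepsilon\right)^{1/2}\right\}.
\]
Conversely, if $\log(1/\varepsilon)\le d/(\log d)^2$, then every selection function admits an $\varepsilon$-calibrated posterior which satisfies \eqref{EQ: upper} with $\Lambda_*$ in place of $\Lambda$.
\end{theorem}

The proof is in Appendix \ref{APP: nonconvex}. The rule used there selects when each of finitely many point hypotheses is rejected by a chi-squared test. For $\varepsilon=0$, the theorem says that marginal credible intervals may need to be as long, up to a factor $\log d$, as Scheff\'e's simultaneous intervals, the most conservative of those considered by \cite{berk}.

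\subsection{Priors that do not depend on the data}

A data-dependent prior can at least obtain coverage by making the intervals long. An ordinary prior cannot, because a posterior with a large spread in some direction moves quickly when the data move in that direction.

\begin{corollary}\label{COR: prior}
Let $\alpha_0\in(0,1)$ and $0<\delta<1/2$. If $\Lambda$ is large enough, depending only on $\alpha_0$ and $\delta$, there is a convex polyhedral selection event with the following property. For every prior which does not depend on the data, and whose selective posterior is almost surely proper,
\[
\inf_{\varphi(\theta)\ge\varepsilon,\ |a|=1}\PP_\theta\{a^T\theta\in I_{\alpha_0}(a)\mid S\}\le\tfrac12+\delta .
\]
If $R=\infty$, the same holds for a non-convex event when $\Lambda_*$ is large enough.
\end{corollary}

The proof is in Appendix \ref{APP: prior}. The prior may be improper or hierarchical, and may be tailored to the selection rule, the sample sizes and the level $\alpha_0$. In particular, the result applies to the uniform prior and to the Jeffreys prior of the selective model, whenever their posteriors exist.

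\section{Discussion}

We have found the exact order of the length that a posterior needs in order to be calibrated for all contrasts under log-concave selection. The success of data-dependent matching priors for a scalar parameter does not extend to a single posterior for a vector, and no better choice of prior can change this. The practical conclusion is that a selective prior should be built for the parameters that are to be reported, as \cite{ry20} do when they single out one parameter of interest. For up to $d$ linearly independent contrasts fixed in advance, the product of their confidence distributions $H$ is exactly calibrated for each of them. What cannot be guaranteed is the calibration of all the other margins.

The results are worst-case statements for the normal model, and we have not tried to optimise the constants. They do not say that the loss is large for any particular rule in common use. Indeed, the loss is limited by the number of constraints. For a polyhedron with $N\ge2$ facets, Lemma \ref{LEM: valid} applies with $\Sigma=\max\{1,\mathrm{dist}(Y,\partial K)^{-2}\}I_d$. Nazarov's inequality, $\PP_\theta\{Y\in K,\ \mathrm{dist}(Y,\partial K)\le s\}\le s\{(2\log N)^{1/2}+2\}$ \citep{cck}, then gives length $O\{(\log N)^{1/2}\}$ where $\varphi(\theta)\ge1/2$. The polyhedron of Appendix \ref{APP: polyhedron} has $\log N\le d^{1/2}\log d$, so a length of order $(\log N)^{1/2}/\log\log N$ can be unavoidable. Up to the iterated logarithm, a posterior may thus have to pay the Bonferroni factor for the tests used in selection, which the conditional intervals avoid. It remains to close this gap, and to decide whether $d^{1/2}/\log d$ is the exact order for non-convex rules when $\varepsilon=0$.

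\vspace{1cm}
\noindent{\LARGE\textbf{Appendix}}

\appendix

\section{Proof of Proposition \ref{PROP: one}} \label{APP: one}

Let $\psi_0=a^T\theta$, $\varphi=\varphi(\theta)$ and $m=\PP_\theta(S\mid Y_\perp)$. Given $S$, the variable $H(\psi_0)$ is uniform, which gives the coverage. Also, $\PP_\theta(m<\eta\varphi\mid S)=\EE_\theta[m\mathbf 1(m<\eta\varphi)]/\varphi\le\eta$. So, with conditional probability at least $1-3\eta$, we have $m\ge\eta\varphi$ and $\eta\le H(\psi_0)\le1-\eta$.

On this event the density of $a^TY$ given $Y_\perp$ and $S$ is at most $1/(2\eta\varphi)$. With $\Delta=\eta^2\varphi$, it therefore puts mass at least $\eta/2$ beyond distance $\Delta$ on each side of the observed value. Changing $\psi$ tilts this density exponentially, so for $x>0$ both $H(\psi_0-x)$ and $1-H(\psi_0+x)$ are at most $(2/\eta)e^{-x\Delta}$. This is less than $\alpha/2$ once $x>\Delta^{-1}\log\{4/(\alpha\eta)\}$. \qed

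\section{Proof of Theorem \ref{THM: main}(i)} \label{APP: upper}

We give one posterior of the form \eqref{EQ: Laplace} for each term of \eqref{EQ: Lambda}. Since $(2\mathcal E)^{1/2}Z_1$ has the standard Laplace distribution, $I_\alpha(a)$ is $a^T\hat\theta\pm5\sigma_a\log(1/\alpha)$. So \eqref{EQ: upper} amounts to a tail bound for $\sigma_a$.

For the third term, take $\hat\theta=Y$ and $\Sigma=\log(1/\varepsilon)I_d$. For any selection function, if $\varphi(\theta)\ge\varepsilon$, the conditional probability of non-coverage is at most
\begin{equation}\label{EQ: crude}
\varepsilon^{-1}\exp\left\{-\tfrac{25}{2}\log(1/\varepsilon)\log^2(1/\alpha)\right\}\le\alpha ,
\end{equation}
because $\varepsilon,\alpha\le1/2$. The length is deterministic, and \eqref{EQ: upper} is immediate. The other two posteriors are $0$-calibrated, by the following lemma.

\begin{lemma}\label{LEM: valid}
Suppose that, given $S$, a statistic $T$ has density $f(z)\propto\exp\{-|z-\theta|^2/(2v)\}q(z)$, where $q$ is log-concave and $1/2\le v\le1$. Let the vector $m$ and the matrix $\Sigma\succeq I_d$ be functions of $T$ such that, almost surely,
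\begin{equation}\label{EQ: local}
\log q(T+u)\ge\log q(T)+m^Tu-1\qquad\text{whenever } u^T\Sigma u\le1 .
\end{equation}
Then \eqref{EQ: Laplace}, with $\hat\theta=T-vm$, is $0$-calibrated.
\end{lemma}

\begin{proof}
Fix $a$ and put $u=a/\sigma_a$. Let $G$ be the probability that $a^TT$ exceeds its observed value, given $S$ and the component of $T$ orthogonal to $a$. Then $G$ is uniform given $S$. By log-concavity, $f(T+xa)f(T-u)\le f(T)f(T+xa-u)$ for $x\ge0$. Integrating over $x$ and using \eqref{EQ: local} and $|u|\le1$,
\[
G\le\frac{f(T)}{f(T-u)}\le\exp\left\{-\frac{u^T(\hat\theta-\theta)}{v}+\frac{|u|^2}{2v}+1\right\}\le\exp\left\{2-\frac{a^T(\hat\theta-\theta)}{v\sigma_a}\right\}.
\]
Hence $\PP_\theta\{a^T(\hat\theta-\theta)>x\sigma_a\mid S\}\le e^{2-x}$ for $x>0$, and likewise for $-a$. The probability of non-coverage is at most $2e^2\alpha^5$, which is at most $\alpha$ when $\alpha\le1/2$.
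\end{proof}

\subsection{The bound in terms of the dimension} \label{APP: dimension}

We use two results on a closed convex set $K$ and its Gaussian surface area $\Gamma(K)$. The first is $\Gamma(K)\le4d^{1/4}$ \citep{ball}. The second is that, for standard normal vectors $Z$ and $Z^*$ which are jointly normal with cross-covariance $\rho I_d$, $0\le\rho\le1$,
\[
\PP(Z\in K,\ Z^*\notin K)\le(2\pi)^{-1/2}\,\Gamma(K)\arccos\rho
\]
\citep{ledoux}; they were combined in this way by \cite{kos}. They imply that, for $Z$ independent of $Y$, every $\theta$ and every $\eta>0$,
\begin{equation}\label{EQ: sensitivity}
\PP_\theta(Y\in K,\ Y+\eta Z\notin K)\le C(d^{1/4}\eta+d^{1/2}\eta^2).
\end{equation}
To see this, let $\rho=(1+\eta^2)^{-1/2}$ and $Y^*=\theta+\rho(Y+\eta Z-\theta)$. Since $\arccos\rho\le\eta$, the event $\{Y\in K,\ Y^*\notin K\}$ has probability at most $Cd^{1/4}\eta$. Next, $K$ meets each ray from $\theta$ in an interval. So, given the direction of $Y^*-\theta$, the event $\{Y^*\in K,\ Y+\eta Z\notin K\}$ confines $\log|Y^*-\theta|$ to an interval of length $\log(1/\rho)\le\eta^2/2$. The logarithm of a $\chi_d$ variable has density at most $d^{1/2}$, and \eqref{EQ: sensitivity} follows.

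\textit{The posterior.} Changing $p$ on a null set, we may take it to be upper semicontinuous. For $y$ in the interior of $\{p>0\}$, the set
\[
D(y)=\{u\colon p(y+u)\ge p(y)/e,\ \ p(y-u)\ge p(y)/e\}
\]
is a closed, convex, symmetric neighbourhood of the origin. Its polar set $D^\circ(y)$ is compact. Let $h_y(u)=\max\{x^Tu\colon x\in D^\circ(y)\}$, so that $h_y(u)\le1$ if and only if $u\in D(y)$.

Let $k=\lceil d^{1/4}\rceil$. The projections onto $D^\circ(y)$ of the points with rational coordinates form a dense sequence in $D^\circ(y)$, depending measurably on $y$. Among the $k$-tuples from this sequence, let $(x_1,\dots,x_k)$ be the first, in a fixed enumeration, whose covering radius $r=\max_{x\in D^\circ(y)}\min_i|x-x_i|$ exceeds the infimum over all such $k$-tuples by less than $1$. At $y=Y$, put
\[
\Sigma=(1+2r^2)I_d+2\sum_{i=1}^kx_ix_i^T .
\]
Since $h_Y(u)\le r|u|+\max_i|x_i^Tu|\le(u^T\Sigma u)^{1/2}$, Lemma \ref{LEM: valid} applies with $T=Y$, $v=1$, $q=p$ and $m=0$.

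\textit{Its length.} Let $w(y)=\EE[h_y(Z)]$. If $r>1$, no $k$-tuple has covering radius $r-1$ or less. Choosing points one at a time, we find $k+1$ points of $D^\circ(y)$ at mutual distances greater than $r-1$. Sudakov's inequality \citep[Section 7.4]{vershynin} then gives $(r-1)\{\log(k+1)\}^{1/2}\le Cw(y)$. As $|x_i^Ta|\le h_y(a)$,
\begin{equation}\label{EQ: sigma}
\sigma_a\le C\left\{1+\frac{w(Y)}{(\log d)^{1/2}}+d^{1/8}h_Y(a)\right\}.
\end{equation}
The level sets $K_s=\{p\ge s\}$ are closed and convex. For a vector $u$ independent of $(Y,S)$,
\begin{align*}
\PP_\theta\{S,\ h_Y(u)>1\}&\le2\sum_\pm\EE_\theta[\{p(Y)-p(Y\pm u)\}_+]\\
&=2\sum_\pm\int_0^1\PP_\theta(Y\in K_s,\ Y\pm u\notin K_s)\,\mathrm ds .
\end{align*}
For $u=a/x$, conditioning on $Y_\perp$ bounds each integrand by $1/x$. Hence $\PP_\theta\{S,\ h_Y(a)>x\}\le C/x$. For $u=\eta Z$, the integrands are bounded by \eqref{EQ: sensitivity}.

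It remains to pass from $h_Y(Z)$ to $w(Y)$. By the Gaussian Poincar\'e inequality and the symmetry of $D^\circ(y)$,
\[
\mathrm{Var}\{h_y(Z)\}\le\max_{x\in D^\circ(y)}|x|^2\le(\pi/2)w(y)^2 .
\]
The Paley--Zygmund inequality then gives $\PP\{h_y(Z)\ge w(y)/2\}\ge1/11$. Taking $\eta=2/(xd^{1/4})$ with $x\ge1$,
\[
\PP_\theta\{S,\ w(Y)>xd^{1/4}\}\le11\,\PP_\theta\{S,\ h_Y(\eta Z)>1\}\le C/x .
\]
Since $d^{1/8}\le Cd^{1/4}/(\log d)^{1/2}$, these bounds and \eqref{EQ: sigma} prove \eqref{EQ: upper} for the first term of \eqref{EQ: Lambda}.

The proof of Lemma \ref{LEM: valid} also works with $\max\{1,h_Y(a)\}$ in place of $\sigma_a$. This is the support function of the convex hull of $D^\circ(Y)$ and the unit ball. So there is a single convex region, at each level, whose projections are valid intervals with median length bounded independently of $d$ when $\varphi(\theta)\ge1/2$.

\subsection{The bound in terms of the second batch}

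Let $R<\infty$, $\kappa=(1+R^2)^{1/2}$ and $v=1-\kappa^{-2}$. The pooled mean $T=vY+(1-v)\tilde Y$ is $N(\theta,vI_d)$, and $Y-T\sim N(0,\kappa^{-2}I_d)$ is independent of it. Thus $T$ has the selective density of Lemma \ref{LEM: valid}, with $q(z)=\EE[p(z+Z/\kappa)]$. The function $q$ is smooth and positive, and it is log-concave by Pr\'ekopa's theorem. Take
\[
m=\nabla\log q(T),\qquad \mathcal H=-\nabla^2\log q(T),\qquad \Sigma=\frac{4\kappa^2}{\log\kappa}I_d+\kappa^{1/2}\mathcal H .
\]

We check \eqref{EQ: local} for $u=xa/\kappa$, with $x\ge0$. Fix $T$, reweight the law of $Z$ by $p(T+Z/\kappa)/q(T)$, and let $\xi$ be $a^TZ$ minus its mean under the new law. Then
\[
\log q(T)+m^Tu-\log q(T+u)=x^2/2-\log\EE[e^{x\xi}]=:b(x),
\]
and $a^T\mathcal Ha=\kappa^2\Delta$, where $\Delta=1-\mathrm{Var}(\xi)$. By Jensen's inequality, $b(x)\le x^2/2$.

We need a second bound. By Pr\'ekopa's theorem, the density of $\xi$ is the standard normal density times a log-concave function. Therefore $\xi$ has the law of $F(Z_1)$, where $Z_1\sim N(0,1)$ and $0\le F'\le1$ \citep{caffarelli}. Integration by parts and the Poincar\'e inequality give
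\[
\EE[Z_1F(Z_1)]=\EE[F'(Z_1)]\ge\EE[F'(Z_1)^2]\ge1-\Delta ,
\]
so $\EE[\{F(Z_1)-Z_1\}^2]\le\Delta$. Applying Jensen's inequality under the $N(x,1)$ law, and then the Cauchy--Schwarz inequality,
\[
b(x)\le x\,\EE[e^{xZ_1-x^2/2}\{Z_1-F(Z_1)\}]\le xe^{x^2/2}\Delta^{1/2}\le e^{x^2}\Delta^{1/2}.
\]
Now $u^T\Sigma u\le1$ means that $x^2(4/\log\kappa+\kappa^{1/2}\Delta)\le1$. If $x\le1$, the first bound gives $b(x)\le1$. Otherwise $\Delta\le\kappa^{-1/2}$ and $e^{x^2}\le\kappa^{1/4}$, and the second bound gives $b(x)\le1$. So \eqref{EQ: local} holds.

For the length, let primes denote derivatives in the direction $a$. Then
\[
\EE_\theta[a^T\mathcal Ha\,\mathbf 1(S)]=\EE_\theta[q'(T)^2/q(T)]-\EE_\theta[q''(T)].
\]
Two integrations by parts show that the last term is at most $C$ in absolute value, since $0\le q\le1$. The reweighted law above has density at most $1/q$ relative to $N(0,I_d)$, so its mean has norm at most $\{2\log(1/q)\}^{1/2}$. This means that $|q'|/q\le\kappa\{2\log(1/q)\}^{1/2}$. Since $q$ is unimodal along each line parallel to $a$, the integral of $(q')^2/q$ along such a line is at most $2\kappa\int_0^1\{2\log(1/s)\}^{1/2}\mathrm ds$. Hence $\EE_\theta[a^T\mathcal Ha\mid S]\le C\kappa/\varphi(\theta)$. By Markov's inequality, for $x\ge3$,
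\[
\PP_\theta\{\sigma_a>x\kappa/(\log\kappa)^{1/2}\mid S\}\le\frac{C\log\kappa}{x^2\kappa^{1/2}\varphi(\theta)}\le\frac{C}{x\,\varphi(\theta)} .
\]
This proves \eqref{EQ: upper} for the second term of \eqref{EQ: Lambda}. \qed

\section{Proof of Theorem \ref{THM: main}(ii)} \label{APP: lower}

Distances between laws are in total variation, and $\omega$ is the uniform distribution on the unit sphere. We write the data as $X=(Y,U)$, where $U=\tilde Y/R\sim N(\theta/R,I_d)$. If $R=\infty$, then $U$ is independent standard normal noise. Posteriors are extended arbitrarily to data that are not selected.

\subsection{Two lemmas}

The first lemma concerns one fixed probability distribution $\Pi$ on $\RR^d$, with $d\ge3$.

\begin{lemma}\label{LEM: spread}
Let $\alpha,\delta,\ell,L>0$ and $2\alpha+4\delta\le\alpha_0<1$. Let $\nu$ be a distribution on pairs $(a,\psi)$, with $a$ a unit vector and $\psi\in\RR$, such that for every $x\in\RR^d$,
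\begin{equation}\label{EQ: nu}
\nu\{|a^Tx|>L|x|d^{-1/2}\}\le\delta^2,\qquad \nu\{|a^Tx-\psi|\le\ell\}\le2\delta .
\end{equation}
If $\nu\{\psi\in I_{\alpha_0}(a)\}>3\delta$, then $\omega\{a\colon|I_\alpha(a)|>\delta^2\ell/(2L)\}\ge1-\delta$.
\end{lemma}

\begin{proof}
Let $\rho=\ell d^{1/2}/L$. Suppose that a closed ball with centre $x_0$ and radius $\rho$ has $\Pi$-mass greater than $1-\alpha_0/2+\delta$. For each $x$ in the ball, $\nu\{|a^T(x-x_0)|>\ell\}\le\delta^2$. By Fubini's theorem and Markov's inequality, for all $a$ outside a set of $\nu$-measure at most $\delta$, the slab $\{x\colon|a^T(x-x_0)|\le\ell\}$ has mass greater than $1-\alpha_0/2$. For those $a$, the interval $I_{\alpha_0}(a)$ lies in $[a^Tx_0-\ell,a^Tx_0+\ell]$. By \eqref{EQ: nu}, $\nu\{\psi\in I_{\alpha_0}(a)\}\le3\delta$, a contradiction. So every ball of radius $\rho$ has mass at most $1-\alpha_0/2+\delta\le1-\alpha-\delta$.

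Now suppose that $|I_\alpha(a)|\le l$. The slab $\{x\colon a^Tx\in I_\alpha(a)\}$ has mass at least $1-\alpha\ge1/2$, and it has mass at least $\delta$ outside any ball of radius $\rho$. Hence
\[
(\Pi\otimes\Pi)\{(x,x')\colon|x-x'|>\rho,\ |a^T(x-x')|\le l\}\ge\delta/2 .
\]
On the other hand, a coordinate of a uniform unit vector has density at most $d^{1/2}/2$, so the $\omega$-average of the left side is at most $d^{1/2}l/\rho=Ll/\ell$. Therefore $\omega\{|I_\alpha(a)|\le l\}\le2Ll/(\delta\ell)$. Take $l=\delta^2\ell/(2L)$.
\end{proof}

The second lemma builds the selection region from a random collection of tests, among which some are planted so that they cannot be detected. This is a version of the mixture method of minimax testing \citep{ingster}. Tests are indexed by points $g\in\RR^d$, and test $g$ is passed when $Y$ lies in a closed set $K_g$, depending measurably on $g$. Suppose that we have a finite measure $\lambda$ on tests, two laws $Q_0$ and $Q$ for a quadruple $(g,\theta,a,X)$ with $|a|=1$, and positive numbers $\delta,\varepsilon,\ell,M_0$, such that:
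\begin{enumerate}[label=(P\arabic*)]
\item Under $Q_0$, the law of $X$ given $(g,\theta,a)$ is $\PP_\theta(\cdot\mid Y\in K_g)$, and $\PP_\theta(Y\in K_g)\ge2\varepsilon$.
\item $Q$ is within $\delta$ of $Q_0$. The law of $X$ under $Q$ is within $\delta$ of some mixture $\PP_\mu=\int\PP_\theta\,\mu(\mathrm d\theta)$ of the laws without selection.
\item $Q$-almost surely, $\lambda\{h\colon Y\notin K_h\}\le\delta$ and $Q(g\in\cdot\mid X)\le d^{-5}\lambda$.
\item $Q$-almost surely, for every $x\in\RR^d$,
\[
\EE_Q[(a^Tx)^2\mid X]\le M_0|x|^2/d,\qquad Q\{|a^T(x-\theta)|\le\ell\mid X\}\le\delta .
\]
\end{enumerate}

\begin{lemma}\label{LEM: plant}
Assume (P1)--(P4). Let $\delta$ be smaller than an absolute constant, let $2\alpha+4\delta\le\alpha_0<1$, and let $d$ be large enough, depending on $\delta$. Then there is an intersection $K$ of at most $2\lambda(\RR^d)+d^2$ of the sets $K_g$ for which $S=\{Y\in K\}$ has the following property. For every posterior satisfying \eqref{EQ: cover}, there exist $\theta$ and $a$ with
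\[
\varphi(\theta)\ge1-\delta^{1/2},\qquad\PP_\theta\{|I_\alpha(a)|\ge c\ell\mid S\}\ge\beta-C\delta^{1/2},
\]
where $c>0$ depends only on $\delta$ and $M_0$.
\end{lemma}

\begin{proof}
Draw $X$ from $Q$. Given $X$, draw $k=d^2$ independent triples $(g_i,\theta_i,a_i)$ from $Q(\cdot\mid X)$. Independently, draw a Poisson process $\cG$ with intensity $\lambda$ and a uniform index $j\in\{1,\dots,k\}$. Let $\cG^*$ be the unlabelled collection $\cG\cup\{g_1,\dots,g_k\}$, and let $K=\bigcap_{h\in\cG^*}K_h$.

Adding to $\cG$ an independent point with $\lambda$-density $f\le d^{-5}$ produces a law whose density, relative to that of $\cG$, is $\sum_{h\in\cG}f(h)$. This sum has mean $1$ and variance $\int f^2\mathrm d\lambda\le d^{-5}$. By the triangle inequality, adding up to $k$ such points changes the law by at most $kd^{-5/2}=d^{-1/2}$. Applying this conditionally on $X$, we obtain the first two of the following three facts.

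(a) The law of $(\cG^*,X)$ is within $d^{-1/2}$ of that of $(\cG,X)$. By (P2), it is within $C\delta$ of a law under which $X$ is independent of the tests and has law $\PP_\mu$. By (P3), $Y\notin K$ with probability at most $C\delta$.

(b) The law of $(\cG^*,\theta_j,a_j,X)$ is within $C\delta$ of a law under which $\varphi(\theta_j)\ge\varepsilon$ with probability at least $1-C\delta$ and, on that event, $X$ has law $\PP_{\theta_j}(\cdot\mid Y\in K)$ given $(\cG^*,\theta_j,a_j)$.

To prove (b), we may take $j=1$ by exchangeability. Delete $g_2,\dots,g_k$, and then replace $Q$ by $Q_0$; the total cost is at most $d^{-1/2}+\delta$. Now $X$ has law $\PP_{\theta_1}(\cdot\mid Y\in K_{g_1})$ given $(\cG,g_1,\theta_1,a_1)$. Let $\eta=\PP_{\theta_1}(Y\notin K\mid Y\in K_{g_1})$. Its expectation is the probability that $Y$ fails a test in $\cG$, which is at most $2\delta$ by (P2) and (P3). By (P1), $\varphi(\theta_1)\ge2\varepsilon(1-\eta)$, which is at least $\varepsilon$ with probability at least $1-4\delta$. On that event, conditioning further on $Y\in K$ changes the conditional law of $X$ by $\eta$. This proves (b).

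(c) With probability at least $1-\delta$, the empirical distribution $\nu$ of the pairs $(a_i,a_i^T\theta_i)$ satisfies \eqref{EQ: nu}, with $L=(2M_0)^{1/2}/\delta$.

Indeed, by (P4) and Chebyshev's inequality, the law of one pair given $X$ satisfies \eqref{EQ: nu} with the right sides halved. The sets involved are slabs in $\RR^{d+1}$ and their complements, which have Vapnik--Chervonenkis dimension $O(d)$. The expected maximal error of $\nu$ over these sets is therefore $O\{(d/k)^{1/2}\}$ \citep[Section 8.3]{vershynin}, which tends to zero.

If two joint laws are within $\eta$, their conditional laws given one component are within $2\eta$ on average. By Markov's inequality, we can therefore fix a realisation of $\cG^*$, with at most $2\lambda(\RR^d)+k$ points, given which (a), (b) and (c) hold with errors $C\delta$. This fixes $K$, before any posterior is chosen. All probabilities are now conditional on this realisation. By (a), $\int(1-\varphi)\,\mathrm d\mu\le C\delta$; in particular, $K$ has positive measure.

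Let $\Pi$ satisfy \eqref{EQ: cover}. By (b), $a_j^T\theta_j\in I_{\alpha_0}(a_j)$ with probability at least $\beta-C\delta$. This probability is the expectation of $\nu\{\psi\in I_{\alpha_0}(a)\}$, which therefore exceeds $3\delta$ with probability at least $\beta-C\delta$. By (c) and Lemma \ref{LEM: spread}, with $c=\delta^2/(2L)$, the event
\[
\omega\{a\colon|I_\alpha(a)|>c\ell\}\ge1-\delta
\]
has probability at least $\beta-C\delta$. This event depends only on $X$ and on the random numbers used by $\Pi$. So (a) gives
\[
\iint\PP_\theta\{|I_\alpha(a)|>c\ell,\ S\}\,\omega(\mathrm da)\,\mu(\mathrm d\theta)\ge\beta-C\delta .
\]
Finally, $\mu\{\varphi<1-\delta^{1/2}\}\le C\delta^{1/2}$, and the required $\theta$ and $a$ exist.
\end{proof}

\subsection{The polyhedron} \label{APP: polyhedron}

Fix $\delta$, let $d\to\infty$, and suppose for now that $R\ge d^{1/4}$. All estimates are uniform in $R$. Put
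\[
t=d^{1/4}(\log d)^{1/2},\qquad B=c_1\frac{d^{1/4}}{(\log d)^{1/2}},\qquad\varepsilon_d=\exp\left(-\frac{d^{1/2}}{\log d}\right),
\]
where $c_1=c_1(\delta)\le1/2$ is chosen below. The tests are unit vectors $g$, with $K_g=\{y\colon g^Ty\le t\}$. We verify (P1)--(P4) with $\varepsilon=\varepsilon_d$, with $M_0$ depending only on $\delta$, and with $\ell$ proportional to $B$. As usual, $\phi$ and $\Phi$ are the standard normal density and distribution function.

\textit{Condition (P1).} Under $Q_0$, let $(g,g')$ be a uniformly distributed orthonormal pair, let $b$ be independent and uniform on $[B,2B]$, and set
\[
\theta=(t+b)g+tg',\qquad a=(g-g')/\sqrt2 .
\]
Draw $X$ as (P1) prescribes. We have $\PP_\theta(Y\in K_g)=\Phi(-b)\ge2\varepsilon_d$ for large $d$. The purpose of $g'$ is to make $a$ nearly orthogonal to the data.

\textit{Condition (P2).} Let $G$ be the Gram matrix of $(Y,U)$, and let
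\[
A=\begin{pmatrix}g^TY&g^TU\\ g'^TY&g'^TU\end{pmatrix}=A_0+\begin{pmatrix}-s&\zeta\\ z_1&z_2\end{pmatrix},\qquad A_0=\begin{pmatrix}t&t/R\\ t&t/R\end{pmatrix}.
\]
Given $b$, the variables $s,\zeta,z_1,z_2$ are independent. The $z_i$ are standard normal, $\zeta\sim N(b/R,1)$ with $b/R\le2$, and $s$ has density
\begin{equation}\label{EQ: slack}
\frac{\phi(b)}{\Phi(-b)}\,e^{-bs-s^2/2}\quad(s>0),\qquad\text{where } b\le\frac{\phi(b)}{\Phi(-b)}\le b+1 .
\end{equation}
Moreover, $G=A^TA+W$, where $W$ is a $2\times2$ standard Wishart matrix with $d-2$ degrees of freedom, independent of $(b,A)$. By rotational invariance, given $(b,A,G)$ the vectors $(g,g',Y,U)$ are uniformly distributed among the configurations with these inner products.

We have $A^TA-A_0^TA_0=O_P(t)=o_P(d^{1/2})$. By the local central limit theorem, $d^{-1/2}(W-dI_2)$ converges in total variation to a non-degenerate normal law on the symmetric matrices. So a shift of size $o(d^{1/2})$ changes the law of $W$ by $o(1)$. It follows that $Q_0$ changes by $o(1)$ if we take $G=A_0^TA_0+W$, independently of $(b,A)$. The same argument applies to $\PP_\mu$, where $\mu$ is the law of $t(g+g')$, and it leads to the same law for $X$.

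Let $Q$ be this modified law, conditioned on the events
\begin{equation}\label{EQ: truncation}
M^{-1}\le Bs\le M,\qquad\|A-A_0\|_{\max}\le M,\qquad\|W-dI_2\|_{\max}\le Md^{1/2}.
\end{equation}
On these events $G-A^TA$ is positive definite for large $d$, so the configurations exist. By \eqref{EQ: slack}, we can choose $M=M(\delta)\ge1$, not depending on $c_1$, so that \eqref{EQ: truncation} has probability at least $1-\delta/2$ for large $d$. Then (P2) holds. Under $Q$, the pair $(b,A)$ is independent of $X$, and $G=d\{I_2+o(1)\}$.

\textit{Condition (P3).} Let $r^2=d+2t^2+Md^{1/2}$, so that $r^2-2Md^{1/2}\le|Y|^2\le r^2$. Take
\[
\lambda=\delta\,(1-t^2/r^2)^{-(d-1)/2}\,\omega .
\]
The spherical cap bound $\omega\{h\colon h_1>x\}\le(1-x^2)^{(d-1)/2}$ gives $\lambda\{h\colon h^TY>t\}\le\delta$.

For the second part of (P3), fix $X$, and let $P$ be the projection onto the span of $Y$ and $U$. Under $\omega$, the pair $(h^TY,h^TU)$ has density
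\[
\frac{d-2}{2\pi(\det G)^{1/2}}\,(1-|Ph|^2)^{(d-4)/2},
\]
whose first factor exceeds $1/7$ for large $d$. Under $Q(\cdot\mid X)$, the pair $(g^TY,g^TU)$ has density at most $3B$, by \eqref{EQ: slack}. Under both laws, the remaining component of the vector is uniformly distributed on its sphere. Hence
\begin{equation}\label{EQ: ratio}
\frac{\mathrm dQ(g\in\cdot\mid X)}{\mathrm d\lambda}\le\frac{21B}{\delta}\left(\frac{1-t^2/r^2}{1-|Pg|^2}\right)^{(d-4)/2}.
\end{equation}
Let $U_\perp=U-(U^TY/|Y|^2)Y$. By \eqref{EQ: truncation}, $U^TY=O(d^{1/2})$. Thus $|U_\perp|^2=d\{1+o(1)\}$, and $|g^TU_\perp|\le t/R+M+o(1)\le2(\log d)^{1/2}$ for large $d$. Using $(t-s)^2\le t^2-ts$ and $ts\ge(\log d)/(Mc_1)$, we obtain
\[
|Pg|^2=\frac{(t-s)^2}{|Y|^2}+\frac{(g^TU_\perp)^2}{|U_\perp|^2}\le\frac{t^2}{r^2}+\frac{\log d}{d}\left(3M-\frac{1}{2Mc_1}+5\right).
\]
Here the term $3M$ bounds the effect of replacing $|Y|^2$ by $r^2$. Choose $c_1$ so that the bracket is at most $-12$. Then \eqref{EQ: ratio} is at most $(21B/\delta)\{1-12(\log d)/d\}^{(d-4)/2}$, which is less than $d^{-5}$ for large $d$.

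\textit{Condition (P4).} The rows of $A_0$ are equal, so $|a^TY|$ and $|a^TU|$ are at most $\sqrt2M$. Hence $|Pa|^2\le8M^2/d$ for large $d$. Given $X$ and $A$, the vector $a-Pa$ is spherically symmetric in a space of dimension $d-2$, and has norm at most $1$. This gives the first part of (P4), with $M_0=8M^2+2$.

For the second part, note that $a^T\theta=b/\sqrt2$. Given $(X,g,g')$, the vector $a$ is fixed, and the density of $b$ on $[B,2B]$ is proportional to
\[
\frac{\phi(b)}{\Phi(-b)}\,e^{-bs}\,\phi(\zeta-b/R).
\]
By \eqref{EQ: slack} and \eqref{EQ: truncation}, this function varies over $[B,2B]$ by at most a factor $M_1$ depending only on $M$. So the density is at most $M_1/B$, and (P4) holds with $\ell=\delta B/(3M_1)$.

\subsection{Completion of the proof}

Apply Lemma \ref{LEM: plant} with $\delta$ replaced by a sufficiently small number. This proves the assertion of Theorem \ref{THM: main}(ii), with $d^{1/4}/(\log d)^{1/2}$ in place of $\Lambda$, whenever $d$ is large, $R\ge d^{1/4}$ and $\varepsilon\le\varepsilon_d$. The logarithm of the number of facets is at most $\{1/2+o(1)\}d^{1/2}\log d$.

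In general, let $d_0$ be the largest integer with $d_0^{1/4}/(\log d_0)^{1/2}\le\Lambda/2$. For large $\Lambda$, this ratio is at least $\Lambda/3$, and we have $d_0\le d$ and $\varepsilon\le\varepsilon_{d_0}$. Also $d_0^{1/4}\le R$, because $x/(\log x)^{1/2}$ is increasing for $x\ge2$ and is at most $\Lambda$ at $x=d_0^{1/4}$. Take the polyhedron constructed in dimension $d_0$, multiply it by $\RR^{d-d_0}$, and consider only those $\theta$ and $a$ whose last $d-d_0$ coordinates vanish. The last coordinates of the data are then independent random numbers, so the margin of $\Pi$ on the first $d_0$ coordinates is a posterior for the smaller problem. The result follows. \qed

\section{Proof of Theorem \ref{THM: nonconvex}} \label{APP: nonconvex}

The converse statement is \eqref{EQ: crude}, which did not use log-concavity. For the lower bound we verify (P1)--(P4) with $\varepsilon=\exp\{-d/(\log d)^2\}$ and with $\ell$ proportional to $d^{1/2}/\log d$. The theorem then follows from Lemma \ref{LEM: plant}, after passing as above to the largest dimension $d_0$ with $d_0^{1/2}/\log d_0\le\Lambda_*$. Since $U$ is pure noise, we omit it.

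Fix $\delta$, and choose $M\ge1$ so that an exponential variable with mean $2$ lies in $[M^{-1},M]$ with probability greater than $1-\delta/4$. Put
\[
\tau=\frac{1}{42M\log d},\qquad B=\frac{\tau d^{1/2}}{1-\tau},\qquad\rho^2=\frac{d}{(1-\tau)^2}+\frac{d}{1-\tau},\qquad K_g=\{y\colon|y-g|\ge\rho\}.
\]
Let $\mathcal B_0$ be a large ball, and let $\mathcal B$ be the concentric ball whose radius is larger by $2d^{1/2}$. Under $Q_0$, let $g$ be uniform on $\mathcal B$, let $a\sim\omega$ independently, set $\theta=g+d^{1/2}a$, and draw $Y$ as (P1) prescribes. Write $V=Y-g$ and $T=|V|^2-\rho^2$.

Given $a$, the vector $V$ is $N(d^{1/2}a,I_d)$ conditioned on $T\ge0$. Tilting the unconditioned law by $e^{\tau|V|^2/2}$ gives the law
\[
P_\tau=N\{(d^{1/2}+B)a,\ (1-\tau)^{-1}I_d\},
\]
under which $T$ has mean zero. Its Kullback--Leibler divergence from $N(d^{1/2}a,I_d)$ is $\mathcal K=\{3/4+o(1)\}\tau^2d$. Under $P_\tau$, the variable $d^{-1/2}T$ converges in law to $N(0,6)$, and the modulus of its characteristic function at $u$ is at most $(1+4u^2/d)^{-d/4}$. By Fourier inversion and dominated convergence, its density converges uniformly. Since $1/\tau=o(d^{1/2})$,
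\[
\EE_\tau[e^{-\tau T/2}\mathbf 1(T\ge0)]=\frac{2+o(1)}{\tau(12\pi d)^{1/2}}\ge d^{-1/2}
\]
for large $d$. The selective law of $V$ is $P_\tau$ reweighted by $e^{-\tau T/2}\mathbf 1(T\ge0)$, and this has three consequences.

First, $\PP_\theta(Y\in K_g)\ge d^{-1/2}e^{-\mathcal K}\ge2\varepsilon$, so (P1) holds. Second, under $Q_0$ the density of $T$ is at most $\tau$, and $\tau T$ converges in law to an exponential variable with mean $2$. Third, the selective law is at most $d^{1/2}P_\tau$, so $a^T(Y-\theta)=a^TV-d^{1/2}=B\{1+o_P(1)\}$. For large $d$, the event
\begin{equation}\label{EQ: event}
M^{-1}\le\tau T\le M,\qquad|a^TV-d^{1/2}-B|\le\delta B/2
\end{equation}
therefore has probability at least $1-\delta/2$.

Under $Q$, draw $(a,V)$ from its law under $Q_0$ conditioned on \eqref{EQ: event}. Draw $Y$ independently and uniformly on $\mathcal B_0$, and set $g=Y-V$ and $\theta=g+d^{1/2}a$. Since $|V|^2\le3d$, we have $g\in\mathcal B$. For fixed $d$, if $\mathcal B_0$ is large enough, boundary effects are negligible and (P2) holds with $\mu$ uniform on $\mathcal B_0$.

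Let $\mathrm{vol}(r)$ be the volume of a ball of radius $r$, and let $\lambda$ be Lebesgue measure on $\mathcal B$ multiplied by $\delta/\mathrm{vol}(\rho)$. Then $\lambda\{h\colon Y\notin K_h\}\le\delta$. Under $Q$, the vector $V$ is spherically symmetric and $T$ has density at most $1$. So the Lebesgue density of $V$ is at most
\[
\frac{2|V|^2}{d\,\mathrm{vol}(|V|)}\le\frac{6}{\mathrm{vol}(\rho)}\left(1+\frac{T}{3d}\right)^{-d/2}\le\frac{6e^{-T/7}}{\mathrm{vol}(\rho)}\le\frac{6d^{-6}}{\mathrm{vol}(\rho)},
\]
where we used $42\log d\le T\le42M^2\log d$. This gives (P3) for large $d$.

Finally, given $Y$, the vector $a$ is uniform on the sphere. So the first part of (P4) holds with $M_0=1$. Let $\ell=\delta B/2$. By \eqref{EQ: event}, the inequality $|a^T(x-\theta)|\le\ell$ implies that $a^T(Y-x)\in[(1-\delta)B,(1+\delta)B]$. This is impossible if $x=Y$. Otherwise, given $Y$, the variable $a^T(Y-x)$ has a symmetric unimodal density, and so it falls in that interval with probability at most $\delta$. This proves (P4). \qed

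\section{Proof of Corollary \ref{COR: prior}} \label{APP: prior}

We first show that, for any prior which does not depend on the data, any $\theta$ and $a$, and any $l>0$,
\begin{equation}\label{EQ: rigid}
\PP_\theta\{a^T\theta\in I_\alpha(a),\ |I_\alpha(a)|\ge l,\ S\}\le\frac{4\log(2/\alpha)}{l}.
\end{equation}
Let $\psi=a^T\theta$, fix $Y_\perp$ and $\tilde Y$, and let $z=a^TY$. The posterior is proportional to $e^{za^Tx}\,w(\mathrm dx)$, for a measure $w$ which does not depend on $z$. Suppose that $I_\alpha(a)$ contains both $\psi$ and $\psi+l/2$. Then the sets $\{a^Tx\ge\psi+l/2\}$ and $\{a^Tx\le\psi\}$ both have posterior probability at least $\alpha/2$, so the logarithm of the ratio of these probabilities is at most $\log(2/\alpha)$ in absolute value. This logarithm increases with $z$ at rate at least $l/2$. Hence $z$ is confined to an interval of length $4\log(2/\alpha)/l$. The same is true if $I_\alpha(a)$ contains $\psi$ and $\psi-l/2$. Since $z$ has density at most $(2\pi)^{-1/2}$, \eqref{EQ: rigid} follows.

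Now take $\alpha=\alpha_0/4$ and the polyhedron of Theorem \ref{THM: main}(ii). Let $\beta$ be the infimum in the corollary, and let $\theta$ and $a$ satisfy \eqref{EQ: lower}. Then $\varphi(\theta)\ge1/2\ge\varepsilon$. Since $I_{\alpha_0}(a)\subseteq I_\alpha(a)$, \eqref{EQ: lower} and \eqref{EQ: rigid} give
\[
\beta\le\PP_\theta\{a^T\theta\in I_\alpha(a)\mid S\}\le1-(\beta-\delta)+\frac{8\log(2/\alpha)}{c\Lambda}.
\]
For large $\Lambda$ the last term is at most $\delta$, and so $\beta\le1/2+\delta$. The non-convex statement follows in the same way from Theorem \ref{THM: nonconvex}. \qed

\end{document}
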